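# Bayesian Estimation of Nonnegative Latent Positions Beyond the Spectral Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent positions of a random dot product graph are often assumed to have nonnegative coordinates. Since they are estimated only up to a rotation, this is usually treated as a convenience. We show that in high dimension it changes the minimax rate by a polynomial factor. Consider $n$ positions in the unit ball of $\mathbb R^d$, with edge probabilities of order $\rho$ and a nondegenerate second-moment matrix. Under a nearly necessary condition on $d$, the minimax risk is of order $\min\{1,\rho\,\psi(d^2/n)\}$, where $\psi(\gamma)=\gamma$ for $\gamma\le1$ and $\psi(\gamma)=\sqrt{\gamma\log(e\gamma)}$ otherwise. Spectral estimators cannot improve on $\min\{1,\rho d^2/n\}$, which is also the minimax rate without the sign constraint. Beyond the transition at $d=\sqrt n$, the optimal rate is attained by a Bayesian procedure with a prior on the dimension. No sparsity of the positions is assumed. For suitable lengths of the positions, consistent estimation is possible in dimension almost the square of the average degree. We also find the minimax rate for the edge probabilities when the dimension is unrestricted. Finally, under the planted clique conjecture, there is a polynomial range of dimensions in which the Bayes estimator is consistent and no polynomial-time estimator is.

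## 1 Introduction

Latent position graphs (Hoff et al., 2002) explain a network by attaching an unobserved vector to each vertex. In the *random dot product graph* (Young and Scheinerman, 2007), vertices $i$ and $j$ are joined with probability $x_i^{\mathrm T}x_j$. When the vectors are nonnegative, $x_{ik}$ measures the involvement of individual $i$ in activity $k$, and shared activities create edges. The number $d$ of activities in a large network need not be small, and it may exceed the degree of a typical vertex.

The standard estimator is the adjacency spectral embedding (Sussman et al., 2014; Athreya et al., 2018). Xie and Xu (2020) asked what the minimax risk for the positions is, and whether spectral estimators attain it. For nonnegative positions, fixed $d$ and dense graphs, they showed that a Bayes estimator achieves the optimal rate $1/n$. The spectral embedding achieves that rate too. Later likelihood-based methods improve on it in the asymptotic covariance, that is, by a constant factor (Xie and Xu, 2023; Wu and Xie, 2025). Yan and Levin (2023) proved row-wise lower bounds that the spectral embedding matches up to logarithms for bounded $d$. For random positions and a smooth kernel, Mao et al. (2026) identified $\sqrt n$ as the critical dimension for weak recovery. None of these results obtains a better rate from the signs of the coordinates.

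In this paper we answer both questions of Xie and Xu in high dimension, and the answer differs from the fixed-dimensional one. We determine the minimax risk up to constants, including its logarithmic factor. The spectral embedding is optimal up to a critical dimension. Beyond it, a Bayes estimator is better than all spectral estimators, by a factor that can be polynomial in $n$. For positions of length of order one and edge probabilities of order $\rho$, our results give the following limits on the dimension.

| Estimators | Dimensions in which consistency is possible |
|---|---|
| Spectral | $d\ll \sqrt n\,\rho^{-1/2}$ |
| All, if signs are unrestricted | $d\ll \sqrt n\,\rho^{-1/2}$ |
| Polynomial-time, under a Kesten–Stigum conjecture | $d\ll \sqrt n\,\rho^{-1/2}$ is possible, $d\ge4\sqrt n\,\rho^{-1/2}$ is not |
| Polynomial-time, under the planted clique conjecture | at most $n^{1/2+o(1)}\rho^{-3/4}$, for $\rho=n^{-a}$, $a\le 1/3$ |
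| Bayes, which is optimal | $d\ll\sqrt n\,\rho^{-1}/\sqrt{\log(e/\rho)}$ |

The gain comes from the following identity. If the latent position matrix has nonnegative columns $u_1,\dots,u_d$, then
$$\sum_{i,j}x_i^{\mathrm T}x_j=\sum_k\|u_k\|_1^2 .\tag{1}$$
Sparsity of the graph is therefore an $\ell_1$ constraint on the positions, although in an unknown coordinate system.

Several earlier results are related. Sign constraints act as an implicit $\ell_1$ penalty in regression with a known design (Meinshausen, 2013; Slawski and Hein, 2013), and they improve the threshold of rank-one principal component analysis (Montanari and Richard, 2016). The bounds of Alquier and Guedj (2017) for Bayesian nonnegative factorization grow linearly with the rank. The function $\psi$ is familiar from estimation over $\ell_1$ balls (Donoho and Johnstone, 1994). For block models with many blocks there is a known gap between the minimax and spectral rates (Gao et al., 2015), with evidence that it is computational (Luo and Gao, 2024; Ding et al., 2025). There each vertex carries a single discrete label, whereas here it has $d$ continuous coordinates, all of which may be positive.

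Section 2 defines the parameter spaces and states the minimax rates. Section 3 constructs the Bayesian procedure, and Section 4 applies it in unrestricted dimension. Sections 5 and 6 give the limits of spectral and polynomial-time estimators, and Section 7 is a discussion. Proofs are in the supplementary material.

**Notations.** We write $\|A\|_2$ and $\|A\|_{\mathrm F}$ for the spectral and Frobenius norms, and $\|A\|_{\mathrm{off}}^2=\sum_{i\ne j}A_{ij}^2$. The $k$th largest eigenvalue is $\lambda_k(\cdot)$, the semidefinite order is $\preceq$, and $X\ge0$ is meant entrywise. The orthogonal group is $\mathbb O(d)$ and $\mathbf 1$ is the vector of ones. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on the number $\delta$ fixed below. Throughout, $n$ is sufficiently large.

## 2 Preliminaries

Let $X=[x_1,\dots,x_n]^{\mathrm T}\in\mathbb R^{n\times d}$. We write $Y\sim\mathrm{RDPG}(X)$ if $Y$ is symmetric with zero diagonal and the variables $y_{ij}\sim\mathrm{Bernoulli}(x_i^{\mathrm T}x_j)$, $i<j$, are independent. Following Xie and Xu (2020), we use the loss
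$$L(\hat X,X)=\frac1n\min_{W\in\mathbb O(d)}\|\hat X-XW\|_{\mathrm F}^2 .$$

Fix $\delta\in(0,1/300]$. For $0<\rho\le1/2$ and $\rho\le r\le1$, let $\Theta^{\pm}$ be the set of $X\in\mathbb R^{n\times d}$ such that
$$\|x_i\|_2^2\le r,\qquad \delta\rho\le x_i^{\mathrm T}x_j\le\rho\quad(i\ne j),\qquad \lambda_d(X^{\mathrm T}X/n)\ge\delta r/d ,$$
and let $\Theta^+=\{X\in\Theta^\pm:X\ge0\}$. These are the assumptions of Xie and Xu, rescaled to allow sparse graphs and growing $d$. The edge probabilities have a common order, and the smallest eigenvalue is at least a fixed fraction of its largest possible value $r/d$. Put
$$D=n\rho,\qquad K=\frac r\rho,\qquad \gamma=\frac{d^2}{nr}.$$
Thus $D$ is the order of the degrees, and $1/K$ is the order of the cosine between two typical positions.

**Example (Overlapping communities).** Let each vertex join each of $d$ communities independently with probability $\alpha$, and let $x_i$ be a fixed multiple of its membership vector. Then $K\asymp1/\alpha$. The space $\Theta^+$ also allows arbitrary real intensities of membership.

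We work under the condition
$$C_0K^2\log n\le d\le \frac{n}{C_0\log n},\qquad D\ge C_0\log n,\tag{2}$$
where $C_0$ is a large absolute constant.

**Remark 1.** The lower bound on $d$ is necessary up to the logarithm. Every $X\in\Theta^\pm$ satisfies $\delta^2n^2r^2/d\le\|XX^{\mathrm T}\|_{\mathrm F}^2\le n^2\rho^2+nr^2$. For $d\le\delta^2n/2$, the space is therefore empty unless $d\ge\delta^2K^2/2$.

The following is our main result.

**Theorem 1.** *Let $\psi(\gamma)=\gamma$ for $\gamma\le1$ and $\psi(\gamma)=\sqrt{\gamma\log(e\gamma)}$ for $\gamma>1$. Under (2),*
$$\inf_{\hat X}\sup_{X\in\Theta^+}\mathbb E_XL(\hat X,X)\asymp\min\{r,\rho\,\psi(\gamma)\},\qquad
\inf_{\hat X}\sup_{X\in\Theta^\pm}\mathbb E_XL(\hat X,X)\asymp\min\{r,\rho\gamma\}.$$

The lower bounds are proved in Section B. The upper bounds follow from Theorems 3 and 5 below and from $L(0,X)\le r$. We call an estimator *consistent* if its maximal risk is $o(r)$. By Theorem 1, a consistent estimator exists over $\Theta^\pm$ if and only if $d^2=o(K^2D)$. One exists over $\Theta^+$ if and only if $d^2=o\{K^3D/\log(eK)\}$.

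**Remark 2 (More coordinates than edges).** The usual way to model a sparse graph is to shrink all positions by $\sqrt\rho$. Then $K\asymp1$ and the two rates agree. They separate when the graph is sparse because the positions are nearly orthogonal. For instance, let $D\le\sqrt n$ and take $K^2=d/(C_0\log n)$, the largest value that (2) allows. Consistency over $\Theta^\pm$ then requires $d=o(D)$. Over $\Theta^+$ it is possible as soon as $d=o(D^2/\log^5n)$.

## 3 A Likelihood-based Embedding with a Prior on the Dimension

Our prior is supported on nonnegative matrices with a random number of columns, each a dyadic multiple of a vector of counts. A parameter is a list
$$\omega=(h;\,j_1,z_1;\dots;j_k,z_k),$$
where $k\ge0$ and $h\ge1$ are integers, $j_l\in\mathbb Z$, and $z_l$ is a nonzero vector in $\{0,1,2,\dots\}^n$. It defines the positions $X(\omega)=[2^{-j_1}z_1,\dots,2^{-j_k}z_k]$. The edge probability $Q_{ij}(\omega)$ is the dot product of rows $i$ and $j$, truncated to $[2^{-h},1-2^{-h}]$. With $m_l=\|z_l\|_1$, define
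$$\Lambda(\omega)=h\log2+\sum_{l=1}^k\log\left\{16(1+j_l^2)\,m_l^2\binom{n+m_l-1}{m_l}\right\},\qquad \Pi(\omega)\propto e^{-2\Lambda(\omega)} .\tag{3}$$
Under $\Pi$ the dimension is geometric and the columns are independent. The posterior is
$$\Pi(\omega\mid Y)\propto\Pi(\omega)\,p_\omega(Y),\qquad p_\omega(Y)=\prod_{i<j}Q_{ij}^{y_{ij}}(1-Q_{ij})^{1-y_{ij}} .$$
It depends on none of $d,\rho,r,\delta$. Its contraction requires no eigenvalue condition and no bound on $d$.

**Theorem 2.** *Let $Y\sim\mathrm{RDPG}(X_0)$, where $X_0\ge0$ has any number $d$ of columns, and put $P=X_0X_0^{\mathrm T}$. Suppose that $1/n\le\rho\le r\le1$ and*
$$\operatorname{tr}P\le nr,\qquad\sum_{i\ne j}P_{ij}\le n^2\rho,\qquad\delta\rho\le P_{ij}\le1-\delta\rho\quad(i\ne j).$$
*Let $\ell=\log(e+\min\{\gamma,K\})$ and $R_n=n\sqrt{nr\ell}$. There is a constant $M$, depending only on $\delta$, such that*
$$\mathbb E_0\,\Pi\Big\{\sum_{i<j}\big(\sqrt{Q_{ij}}-\sqrt{P_{ij}}\big)^2>MR_n\ \Big|\ Y\Big\}\le3e^{-R_n}.$$

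Counting parameters would suggest $nd$ in place of $R_n$. The theorem says that the effective number of coordinates per vertex is at most of order $\sqrt{nr\ell}$, however large $d$ is.

To obtain a point estimator we embed a posterior mean, as Xie and Xu do. For a symmetric matrix $A$, let $\mathcal E_d(A)$ be a minimizer of $\|A-XX^{\mathrm T}\|_{\mathrm F}$ over $X\in\mathbb R^{n\times d}$. Let $\tilde P$ have zero diagonal, and for $i\ne j$ let $\tilde P_{ij}$ be the posterior mean of $\min\{Q_{ij},\rho\}$.

**Theorem 3.** *If the conditions of Theorem 2 hold and $P_{ij}\le\rho$ for $i\ne j$, then*
$$\mathbb E_0\|\tilde P-P\|_{\mathrm{off}}^2\lesssim\rho R_n .\tag{4}$$
*If (2) holds and $\gamma\ge1$, then $\hat X=\mathcal E_d(\tilde P)$ satisfies*
$$\sup_{X_0\in\Theta^+}\mathbb E_0L(\hat X,X_0)\lesssim\rho\sqrt{\gamma\log(e\gamma)} .$$

## 4 Application: Edge Probabilities in Unrestricted Dimension

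Let $\mathcal P^\pm$ be the set of matrices $XX^{\mathrm T}$, where $X$ has any number of columns, $\|x_i\|_2^2\le r$, and $\delta\rho\le x_i^{\mathrm T}x_j\le\rho$ for $i\ne j$. Let $\mathcal P^+$ be the subset obtained from $X\ge0$. Write
$$\mathfrak R(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\frac{\mathbb E\|\hat P-P\|_{\mathrm{off}}^2}{n^2\rho^2}.$$

**Theorem 4.** *There is an absolute constant $C_1$ such that*
$$\mathfrak R(\mathcal P^+)\asymp\sqrt{\frac{K\log(eK)}D}\quad\text{if }D\ge C_1K\log^3n,\qquad
\mathfrak R(\mathcal P^\pm)\asymp\sqrt{\frac{K^2}D}\quad\text{if }D\ge C_1K^2\log^2n .$$

The second upper bound is a nuclear norm bound of the kind in Chatterjee (2015). Nonnegativity reduces the degree needed for a given accuracy from order $K^2$ to order $K\log(eK)$.

**Remark 3 (Arbitrary edge probabilities).** Let the rows of $X_0$ be any points in the nonnegative part of the unit ball, in any dimension, with average expected degree $D=n\rho\ge1$. Draw $y'_{ij}\sim\mathrm{Bernoulli}(\rho/4+y_{ij}/2)$. The new graph has positions $(\sqrt\rho/2,\,x_{0i}/\sqrt2)$ and edge probabilities $P'_{ij}=\rho/4+P_{ij}/2$, and it satisfies the conditions of Theorem 2 with $r=1$. By the Cauchy–Schwarz inequality, its posterior concentrates on $\sum_{i<j}|Q_{ij}-P'_{ij}|\lesssim R_n+\sqrt{R_nnD}$. This is $o(nD)$ when $D\gg\sqrt{n\log n}$. Above that degree, the edge probabilities of every such graph can be estimated with vanishing relative $\ell_1$ error.

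## 5 Spectral-based Embeddings

Call an estimator *spectral* if its columns lie in the span of $d$ orthonormal eigenvectors of $Y$. The eigenvectors may be selected and combined in any way, even with knowledge of $X_0$. This covers the adjacency spectral embedding $\hat X_{\mathrm{ASE}}=\mathcal E_d(Y)$ and every shrinkage of its eigenvalues.

**Theorem 5.** *Under (2), $\sup_{X\in\Theta^\pm}\mathbb E_XL(\hat X_{\mathrm{ASE}},X)\lesssim\rho\gamma$. Moreover, there is $X_0\in\Theta^+$ at which every spectral estimator satisfies*
$$\mathbb E_0L(\hat X,X_0)\gtrsim\min\{r,\rho\gamma\}.$$

**Remark 4 (The Gaussian spectral embedding).** Xie and Xu also study a pseudo-posterior built from a Gaussian likelihood and an isotropic Gaussian prior. It is invariant under $X\mapsto OX$ for every orthogonal $O$ that commutes with $Y$. Its mean of $XX^{\mathrm T}$ is therefore a function of $Y$ in the spectral sense. The resulting point estimator is spectral, provided ties are broken along eigenvectors of $Y$. In high dimension it can thus lose a polynomial factor against the estimator of Theorem 3.

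## 6 Computational Limits

Xie and Xu point out the cost of posterior computation. The next theorem indicates that the gain over spectral methods cannot, in general, be had cheaply.

The *planted clique conjecture* states the following for every $\varepsilon>0$. No randomized polynomial-time test distinguishes, with vanishing error probabilities, the Erdős–Rényi graph $G(N,1/2)$ from the same graph with a clique added on a uniformly random set of $\kappa\le N^{1/2-\varepsilon}$ vertices.

**Theorem 6.**

*(a) Let $r=1$, $\rho=n^{-a}$ and $d=\lfloor n^b\rfloor$, where $0<a\le1/3$ and $1/2+3a/4<b<1/2+a$. The estimator of Theorem 3 is consistent over $\Theta^+$. Under the planted clique conjecture, no randomized polynomial-time estimator is.*

*(b) Assume (2), $d\ge4K\sqrt D$, $d\log n=o(n)$ and $D/\log^2n\to\infty$. Put $q=\rho/4$, $\alpha=1/(2K)$ and $\theta=\sqrt D/(4\alpha n)$. Consider the two-block model on $2n$ vertices with independent labels $\xi_i\sim\mathrm{Bernoulli}(\alpha)$ and edge probabilities $q+\theta(\xi_i-\alpha)(\xi_j-\alpha)$. If a randomized polynomial-time estimator is consistent over $\Theta^+$, then a randomized polynomial-time test distinguishes this model from $G(2n,q)$ with vanishing error probabilities.*

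The block model in (b) lies strictly below the Kesten–Stigum threshold, since
$$\frac{\{2n\theta\alpha(1-\alpha)\}^2}{2nq(1-q)}\le\frac47 .$$
Such testing problems are conjectured to be hard (Decelle et al., 2011; Hopkins and Steurer, 2017). Here the conjecture is needed for growing degrees and unbalanced blocks, the smaller of which has $\alpha n\gg\sqrt n$ vertices. Under it, part (b) is sharp in order, because $\hat X_{\mathrm{ASE}}$ is consistent when $d=o(K\sqrt D)$.

## 7 Discussion

The advantage of the Bayes estimator found here comes from the support of the prior. By Theorem 1, it disappears when the sign constraint is removed, whatever use is made of the likelihood. It is thus different in nature from the efficiency gains known in fixed dimension.

Theorems 1–5 are unconditional, while the hardness conclusions of Section 6 rest on conjectures. The planted clique reduction leaves open the dimensions between $\sqrt n\,\rho^{-1/2}$ and $\sqrt n\,\rho^{-3/4}$. We also do not know the best polynomial-time rate when $1\ll\gamma\ll K$, where the spectral embedding is consistent but suboptimal. Finally, our rates for the positions assume edge probabilities of a common order and a nondegenerate spectrum. Theorem 2 needs no eigenvalue condition and bounds the probabilities by $\rho$ only on average, so it may help in relaxing these assumptions.

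---

# Supplementary Material

## A Useful Matrix Lemmas

We use four known results.

*Chernoff bound.* Consider a sum of independent variables in $[0,b]$, with total mean at most $m$. For $0<\epsilon\le1$, it deviates from its mean by more than $\epsilon m$ with probability at most $2\exp\{-\epsilon^2m/(3b)\}$.

*Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $S_l$ be independent centered $d_1\times d_2$ matrices with $\|S_l\|_2\le b$. If $\sum\mathbb ES_lS_l^{\mathrm T}$ and $\sum\mathbb ES_l^{\mathrm T}S_l$ have norm at most $v$, then $\mathbb P(\|\sum S_l\|_2\ge t)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}$.

*Concentration of the adjacency matrix* (Lei and Rinaldo, 2015, Theorem 5.2). If all edge probabilities are at most $\rho$ and $D\ge\log n$, then $\|Y-\mathbb EY\|_2\le C\sqrt D$ with probability at least $1-n^{-5}$. The diagonal entries of $P=XX^{\mathrm T}$ are at most one and $\|Y-P\|_2\le n$, so
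$$\mathbb P(\|Y-P\|_2>C\sqrt D)\le n^{-5},\qquad\mathbb E\|Y-P\|_2^2\lesssim D.\tag{5}$$

*Procrustes bound* (Tu et al., 2016, Lemma 5.4). For $\hat X,X\in\mathbb R^{n\times d}$,
$$nL(\hat X,X)\le\frac{\|\hat X\hat X^{\mathrm T}-XX^{\mathrm T}\|_{\mathrm F}^2}{2(\sqrt2-1)\lambda_d(X^{\mathrm T}X)}.$$

**Lemma A.1.** *For $X\in\Theta^\pm$, $P=XX^{\mathrm T}$ and symmetric $A$,*
$$L(\mathcal E_d(A),X)\lesssim\frac d{n^2r}\min\{\|A-P\|_{\mathrm F}^2,\ d\|A-P\|_2^2\}.$$

*Proof.* The matrix $\Delta=\mathcal E_d(A)\mathcal E_d(A)^{\mathrm T}-P$ has rank at most $2d$. The definition of $\mathcal E_d$ gives $\|\Delta\|_{\mathrm F}^2\le2\langle\Delta,A-P\rangle$. Hence $\|\Delta\|_{\mathrm F}\le2\min\{\|A-P\|_{\mathrm F},\sqrt{2d}\,\|A-P\|_2\}$. Now apply the Procrustes bound. ∎

**Lemma A.2.** *Let $y_1,\dots,y_N$ be i.i.d. in $\mathbb R^d$, with $n/3\le N\le n$ and $d\le n/(C_0\log n)$. Let $\Sigma\succeq\mathbb Ey_1y_1^{\mathrm T}$ be positive definite. Suppose that $y_1^{\mathrm T}\Sigma^{-1}y_1$ is always at most $n^3$, and is at most $200d$ with probability at least $1-n^{-5}$. Then, with probability $1-o(1)$,*
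$$-\tfrac12\Sigma\preceq\frac1N\sum_iy_iy_i^{\mathrm T}-\mathbb Ey_1y_1^{\mathrm T}\preceq\tfrac12\Sigma .$$

*Proof.* Put $w_i=\Sigma^{-1/2}y_i$, and replace $w_i$ by zero if $\|w_i\|_2^2>200d$. With probability at least $1-n^{-4}$ no vector is changed. The second moment changes by at most $n^{-2}$ in norm. Apply the matrix Bernstein inequality to the centered matrices $w_iw_i^{\mathrm T}$, with $b=200d$, $v=200dN$ and $t=N/4$. The failure probability is at most $2de^{-cN/d}=o(1)$. ∎

## B Proof of the Minimax Lower Bounds

### B.1 A random configuration

Assume (2). Put $\alpha=1/(2K)$ and $\mu=\sqrt{\rho/(4d)}$. Let $X_1$ consist of the first $n_1=\lceil n/2\rceil$ rows of $X$, and $X_2$ of the other $n_2$ rows. Draw all entries independently, according to
$$x_{ik}=\begin{cases}\mu z_{ik}/\alpha,& z_{ik}\sim\mathrm{Bernoulli}(\alpha),\quad i\le n_1,\\[2pt] \mu\{1+\eta(z_{ik}/\beta-1)\},& z_{ik}\sim\mathrm{Bernoulli}(\beta),\quad i>n_1.\end{cases}$$
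We allow two kinds of parameters:

- (i) $\alpha\le\beta\le1/2$ and $0<\eta\le1$. In this case $X\ge0$.
- (ii) $\beta=1/2$ and $0<\eta\le\sqrt K$.

In both cases every entry has mean $\mu$ and variance at most $\mu^2(1-\alpha)/\alpha$. Hence
$$\mathbb Ex_ix_i^{\mathrm T}\preceq\Sigma:=\mu^2\Big(\mathbf 1\mathbf 1^{\mathrm T}+\frac{1-\alpha}\alpha I\Big),$$
with equality for $i\le n_1$. Also $\operatorname{tr}\Sigma=r/2$ and $\Sigma\succeq\{r/(4d)\}I$.

We claim that each of the statements
$$\|x_i\|_2^2\le r,\qquad\rho/8\le\mu\mathbf 1^{\mathrm T}x_i\le\rho/2,\qquad\rho/16\le x_i^{\mathrm T}x_j\le\rho\quad(i\ne j)\tag{6}$$
fails with probability at most $n^{-5}$.

In case (i), each quantity is a sum of independent terms in $[0,\mu^2/\alpha^2]$. The first has mean at most $r/2$, and the other two have mean $\rho/4$. Since $(\rho/4)/(\mu^2/\alpha^2)=d\alpha^2\ge(C_0/4)\log n$, the Chernoff bound proves the claim. The same argument covers the rows of $X_1$ in case (ii).

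For $j>n_1$ in case (ii), we have $\|x_j\|_2^2\le d\mu^2(1+\sqrt K)^2\le r$. The vector $x_j-\mu\mathbf 1$ has independent symmetric entries $\pm\eta\mu$. For fixed $w$ with $\|w\|_2^2\le r$, the variable $w^{\mathrm T}(x_j-\mu\mathbf 1)$ is therefore sub-Gaussian with variance proxy $\eta^2\mu^2r\le\rho^2/(4C_0\log n)$. It exceeds $\rho/16$ in absolute value with probability at most $n^{-6}$. Taking $w=\mu\mathbf 1$, and then $w=x_i$ conditionally on $x_i$, proves the claim.

We have $x_i^{\mathrm T}\Sigma^{-1}x_i\le4d\|x_i\|_2^2/r$. This is at most $4dK\le n^3$ always, and at most $4d$ under (6). By Lemma A.2, with probability $1-o(1)$,
$$X_1^{\mathrm T}X_1\succeq\frac{n_1}2\Sigma\succeq\frac{nr}{16d}I,\qquad X_2^{\mathrm T}X_2\preceq\frac{3n_2}2\Sigma\preceq3X_1^{\mathrm T}X_1 .\tag{7}$$
When (6) holds for all $i,j$ and (7) holds, $X$ belongs to $\Theta^\pm$. In case (i) it belongs to $\Theta^+$.

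### B.2 Information and entropy

Let $q_{ij}=\mathbb E(x_i^{\mathrm T}x_j\mid X_1)$, and let $\mathbb Q$ be the law of a graph with these edge probabilities. Put $V=\sum_{i<j}(x_i^{\mathrm T}x_j-q_{ij})^2$. The entries of $X_2$ have variance at most $v=\eta^2\mu^2/\beta$.

A pair within $X_1$ contributes nothing to $V$. A mixed pair contributes at most $v\,\mathbb E\|x_i\|_2^2\le rv/2$ in expectation. A pair within $X_2$ contributes at most $rv$, because $\operatorname{var}(AB)\le2\operatorname{var}(A)\,\mathbb EA^2$ for i.i.d. $A,B$. Thus $V\le2n^2rv$ with probability at least $3/4$.

For the pairs that contribute, (6) gives $q_{ij}\in[\rho/8,\rho/2]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we obtain on these events
$$\mathrm{KL}(\mathbb P_X\,\|\,\mathbb Q)\le\frac{16V}\rho\le\frac{8nd\,\eta^2}{\gamma\beta}.\tag{8}$$

Let $Z$ be the array of the $H=n_2d$ bits that define $X_2$. Let $\mathcal G$ be the event that (6), (7) and (8) hold and that $Z$ has at least $\beta H/2$ ones. Since $\mathbb P(\mathcal G)\ge1/2$, we can fix a value of $X_1$ with $\mathbb P(\mathcal G\mid X_1)\ge1/2$. Let $\nu$ be the law of $Z$ given this $X_1$ and $\mathcal G$. Under $\nu$, the mutual information $I(Z;Y)$ is at most the right side of (8).

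Each atom of $\nu$ has mass at most $2\beta^{\beta H/2}$. A Hamming ball of radius $\beta H/40$ has at most $(40e/\beta)^{\beta H/40}\le\beta^{-\beta H/4}$ points, since $40e\le2^9$. Its mass is therefore at most $2\beta^{\beta H/4}$. By Fano's inequality, any estimator $\hat Z$ satisfies
$$\mathbb P\{d_{\mathrm{Ham}}(\hat Z,Z)\le\beta H/40\}\le\frac{I(Z;Y)+\log2}{(\beta H/4)\log(1/\beta)-\log2}.$$
Since $H\ge nd/3$ and $\beta H\to\infty$, the right side is at most $1/2$ provided that
$$\eta^2\le\gamma\beta^2\log(1/\beta)/400.\tag{9}$$

### B.3 From Hamming distance to the losses

Let $X,X'$ correspond to two points $Z,Z'$ in the support of $\nu$. They share the block $X_1$, and $\|X_2-X_2'\|_{\mathrm F}^2=(\eta\mu/\beta)^2d_{\mathrm{Ham}}(Z,Z')$. By (7), for every $W\in\mathbb O(d)$,
$$\begin{aligned}\|X_2-X_2'\|_{\mathrm F}&\le\|X_2-X_2'W\|_{\mathrm F}+\|X_2'(W-I)\|_{\mathrm F}\\&\le\|X_2-X_2'W\|_{\mathrm F}+\sqrt3\,\|X_1-X_1W\|_{\mathrm F}\le2\|X-X'W\|_{\mathrm F}.\end{aligned}$$
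Also by (7),
$$\|XX^{\mathrm T}-X'X'^{\mathrm T}\|_{\mathrm{off}}^2\ge\|X_1(X_2-X_2')^{\mathrm T}\|_{\mathrm F}^2\ge\frac{nr}{16d}\|X_2-X_2'\|_{\mathrm F}^2 .$$
Both $\sqrt L$ and $\|\cdot\|_{\mathrm{off}}$ satisfy the triangle inequality. Replacing an estimator by the nearest point of the support therefore at most doubles its distance from the truth. Since $(\eta\mu/\beta)^2\beta H\asymp n\rho\eta^2/\beta$, under (9) all estimators have Bayes risks
$$\mathbb EL(\hat X,X)\gtrsim\frac{\rho\eta^2}\beta,\qquad\frac1{n^2}\mathbb E\|\hat P-XX^{\mathrm T}\|_{\mathrm{off}}^2\gtrsim\frac rd\cdot\frac{\rho\eta^2}\beta.\tag{10}$$

### B.4 Choice of parameters

For $\Theta^\pm$, take $\beta=1/2$ and $\eta^2=\min\{K,\gamma\}/3200$. These are of kind (ii), they satisfy (9), and $\rho\eta^2/\beta\asymp\min\{r,\rho\gamma\}$. When $\gamma\le1$ they are also of kind (i), which settles $\Theta^+$ in that case.

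For $\Theta^+$ with $\gamma>1$, put $\beta_0=1/\{2\psi(\gamma)\}$, and take $\beta=\max\{\alpha,\beta_0\}$ and $\eta^2=1/3200$. The function $\beta^2\log(1/\beta)$ increases on $(0,1/2]$, and $1/\beta_0\ge\sqrt{e\gamma}$. Hence
$$\gamma\beta^2\log(1/\beta)\ge\frac{\log(1/\beta_0)}{4\log(e\gamma)}\ge\frac18 .$$
So (9) holds, and $\rho\eta^2/\beta\asymp\min\{r,\rho\psi(\gamma)\}$. This proves the lower bounds of Theorem 1. ∎

## C Proofs for Section 3

### C.1 Compressing a nonnegative factorization

The main step is to approximate $P$ by a matrix of large prior mass. We use random sampling in the manner of Maurey (Pisier, 1981), at two levels. Weak columns are subsampled. The entries of each retained column are then replaced by Poisson counts, at a scale that depends on the column.

**Lemma C.1.** *Let $X\ge0$ have $d$ columns and put $P=XX^{\mathrm T}$. Suppose that $\operatorname{tr}P\le T\le n$ and $\mathbf 1^{\mathrm T}P\mathbf 1\le S$, and put $\Psi=\sqrt{TS}$. For every $\tau\in[1/n,n]$ there is a matrix $\tilde X=[2^{-j_1}z_1,\dots,2^{-j_k}z_k]$ such that*
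$$\|\tilde X\tilde X^{\mathrm T}-P\|_{\mathrm{off}}^2\lesssim\tau\Psi$$
*and the sum over $l$ in (3) is at most*
$$C\,\frac\Psi\tau\log\Big(e+\min\Big\{\frac{nd\tau}\Psi,\sqrt{\frac{nT}S}\Big\}\Big).$$

*Proof.* For a nonzero column $u$ of $X$, write $a=\|u\|_1$ and $b=\|u\|_2$. Summing over columns, $\sum b^2\le T$, and $\sum a^2\le S$ by (1). Hence $\sum ab\le\Psi$.

*Construction.* Put $t=\min\{1,b^3/(\tau a)\}$ and $u'=u/\sqrt t$, and let $a',b'$ be the two norms of $u'$. Then
$$ta'b'=ab,\qquad b'^3\ge\tau a',\tag{11}$$
with equality in the second relation if $t<1$. Choose $s=2^{-j}\in(\tau/(2b'),\tau/b']$. Since $b'\le a'\le\sqrt n\,b'$, we have $\tau\le b'^2\le\max\{T,\tau\sqrt n\}$, and so $|j|\lesssim\log n$.

Draw independent $z_i\sim\mathrm{Poisson}(u_i'/s)$. Let $\tilde u=sz$ with probability $t$, and $\tilde u=0$ otherwise. Do this independently for all columns, and let $\tilde X$ collect the nonzero vectors $\tilde u$.

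*Approximation error.* For $i\ne i'$ we have $\mathbb E\tilde u_i\tilde u_{i'}=u_iu_{i'}$, and
$$\operatorname{var}(\tilde u_i\tilde u_{i'})=t(u_i'^2+su_i')(u_{i'}'^2+su_{i'}')-t^2u_i'^2u_{i'}'^2 .$$
These variances sum to at most
$$t(1-t)b'^4+2tsa'b'^2+ts^2a'^2 .$$
By (11) and $s\le\tau/b'$, the three terms are at most $\tau ab$, $2\tau ab$ and $\tau ab$. Independence of the columns gives $\mathbb E\|\tilde X\tilde X^{\mathrm T}-P\|_{\mathrm{off}}^2\le4\tau\Psi$.

*Prior cost.* Let $f(y,w)=y\log(e+w/y)$, with $f(0,w)=0$. This function is concave, positively homogeneous and nondecreasing in each argument. In particular it is superadditive.

For $m\ge1$ we have $f(m,n)\ge\max\{m,\log n\}$ and $\log\binom{n+m-1}m\le2f(m,n)$. A retained column with $\|z\|_1=m$ therefore contributes at most $Cf(m,n)$ to (3). By (11), the mean $\bar m=a'/s$ of $m$ satisfies
$$t\bar m\le\frac{2ab}\tau,\qquad\bar m\ge\frac{a'b'}\tau\ge\max\Big\{\frac{ab}\tau,\frac{a^2}{b^2}\Big\}.$$
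By Jensen's inequality, the expected contribution of the column is at most
$$Ct\bar m\log(e+n/\bar m)\lesssim\frac1\tau\min\{f(ab,n\tau),\ f(ab,\sqrt n\,b^2)\},$$
where we used $\log(e+x^2)\le2\log(e+x)$. By superadditivity and monotonicity, the expected total is at most $(C/\tau)\min\{f(\Psi,nd\tau),f(\Psi,\sqrt n\,T)\}$. This is the stated bound.

By Markov's inequality, there is an outcome in which the error and the cost are both at most three times these bounds on their expectations. ∎

### C.2 Proof of Theorem 2

Apply Lemma C.1 with $T=nr$, $S=2n^2\rho$ and $\tau=\sqrt{\rho\ell}$. Then
$$\tau\Psi=\sqrt2\,\rho R_n,\qquad\frac\Psi\tau=\frac{\sqrt2\,R_n}\ell,\qquad\frac{nd\tau}\Psi\le\sqrt{\gamma\ell}\le\gamma+\ell,\qquad\sqrt{\frac{nT}S}\le K .$$
The logarithm in the lemma is thus at most $\log(e+\min\{\gamma,K\}+\ell)\le2\ell$.

Choose $h$ with $2^{-h}\in(\delta\rho/2,\delta\rho]$. Together with $\tilde X$, it defines a parameter $\omega^*$ with $\Lambda(\omega^*)\lesssim R_n$. Let $Q^*_{ij}$ be its edge probabilities. The interval $[2^{-h},1-2^{-h}]$ contains every $P_{ij}$, so truncation does not increase the error. Hence
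$$\chi:=\sum_{i<j}\frac{(P_{ij}-Q_{ij}^*)^2}{Q_{ij}^*(1-Q_{ij}^*)}\lesssim R_n .$$

Let $p_0$ be the true likelihood. Then
$$\mathbb E_0\frac{p_0}{p_{\omega^*}}=\prod_{i<j}\Big\{1+\frac{(P_{ij}-Q_{ij}^*)^2}{Q_{ij}^*(1-Q_{ij}^*)}\Big\}\le e^\chi .$$
So the event $\mathcal A=\{p_{\omega^*}\ge e^{-\chi-R_n}p_0\}$ has probability at least $1-e^{-R_n}$.

We finish with the square-root argument for countable priors (Walker, 2004; Zhang, 2006). There are $\binom{n+m-1}m$ count vectors with total $m$, and $\sum_{j,m}\{16(1+j^2)m^2\}^{-1}<1/2$. Hence $\sum_\omega e^{-\Lambda(\omega)}\le2$. Let $\mathcal B$ be the set of parameters in the theorem. On $\mathcal A$,
$$\Pi(\mathcal B\mid Y)\le\sum_{\omega\in\mathcal B}\Pi(\omega\mid Y)^{1/2}\le e^{\Lambda(\omega^*)+(\chi+R_n)/2}\sum_{\omega\in\mathcal B}e^{-\Lambda(\omega)}\Big(\frac{p_\omega}{p_0}\Big)^{1/2}.$$
For $\omega\in\mathcal B$,
$$\mathbb E_0(p_\omega/p_0)^{1/2}\le\exp\Big\{-\frac12\sum_{i<j}\big(\sqrt{Q_{ij}}-\sqrt{P_{ij}}\big)^2\Big\}\le e^{-MR_n/2}.$$
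Thus $\mathbb E_0\Pi(\mathcal B\mid Y)\le e^{-R_n}+2e^{(C-M/2)R_n}$, and it suffices to take $M=2C+2$. ∎

### C.3 Proof of Theorem 3

If $P_{ij}\le\rho$, then $(\min\{Q_{ij},\rho\}-P_{ij})^2\le4\rho(\sqrt{Q_{ij}}-\sqrt{P_{ij}})^2$. Jensen's inequality and Theorem 2 give
$$\mathbb E_0\|\tilde P-P\|_{\mathrm{off}}^2\le8M\rho R_n+3n^2\rho^2e^{-R_n}.$$
Since $R_n\ge n$, this proves (4).

Now let $X_0\in\Theta^+$. The diagonal adds at most $nr^2$ to the squared Frobenius error. By (2), $K\le\sqrt n$, so $nr^2=\rho nKr\le\rho R_n$. Lemma A.1 gives
$$\mathbb E_0L(\hat X,X_0)\lesssim\frac{d\rho R_n}{n^2r}=\rho\sqrt{\gamma\ell}.$$
Finally, $\ell\lesssim\log(e\gamma)$ for $\gamma\ge1$. ∎

## D Proofs for Section 4

*Proof of Theorem 4.* The upper bound for $\mathcal P^+$ is (4), with $\ell\le\log(e+K)$.

For $\mathcal P^\pm$, let $\hat P$ be the Frobenius projection of $Y$ on $\{A\succeq0:\operatorname{tr}A\le nr\}$. Then
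$$\|\hat P-P\|_{\mathrm F}^2\le2\langle\hat P-P,Y-P\rangle\le4nr\|Y-P\|_2 .$$
By (5), the normalized risk is at most $CK/\sqrt D$.

For the lower bounds we use the second inequality of (10), with the parameters of Section B.4 and a suitable $d$. Note that $nr=KD\le n$.

For $\mathcal P^+$, take $d=\lceil K\sqrt{KD/\log(eK)}\rceil$. The assumption $D\ge C_1K\log^3n$ gives $d\ge C_0K^2\log n$. It also gives $K^2\le n/(C_1\log^3n)$, so $d\le2K\sqrt n\le n/(C_0\log n)$. Thus (2) holds. Moreover $\gamma\ge K^2/\log(eK)\ge K$, so $\psi(\gamma)\ge K$.

For $\mathcal P^\pm$, take $d=\lceil K\sqrt D\rceil$. Then $D\ge C_1K^2\log^2n$ implies (2), and $\gamma\ge K$.

In both cases $\rho\eta^2/\beta\asymp r$, so (10) gives $\mathfrak R\gtrsim K^2/d$. This is the claimed order. ∎

## E Proofs for Section 5

*Proof of Theorem 5.* By Lemma A.1 and (5), $\mathbb EL(\hat X_{\mathrm{ASE}},X)\lesssim d^2D/(n^2r)=\rho\gamma$.

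For the lower bound, take $\beta=\alpha$ and $\eta=1$ in Section B.1, so that all rows are i.i.d. By (6) and Lemma A.2, there is a realization $X_0\in\Theta^+$ with $\Sigma/2\preceq X_0^{\mathrm T}X_0/n\preceq3\Sigma/2$. Put $P=X_0X_0^{\mathrm T}$ and $\lambda=nr/d$. Then $\lambda_d(P)\ge\lambda/8$ and $\lambda_2(P)\le\lambda$.

Let $E=Y-P$. Let $\Gamma$ be the projection on the column space of $X_0$, and $\hat\Gamma$ the projection on the $d$ eigenvectors used by the estimator. Then
$$nL(\hat X,X_0)\ge\|(I-\hat\Gamma)X_0\|_{\mathrm F}^2\ge\frac\lambda8\|(I-\hat\Gamma)\Gamma\|_{\mathrm F}^2 .\tag{12}$$
We show that the range of $\Gamma$ is far from being invariant under $Y$, and hence far from the range of $\hat\Gamma$.

Let $E_0=Y-\mathbb EY$. The matrix $\mathbb EE_0^2$ is diagonal with entries at least $cD$, so $\mathbb E\|E_0\Gamma\|_{\mathrm F}^2\ge cDd$. On the other hand,
$$\mathbb E\|\Gamma E_0\Gamma\|_{\mathrm F}^2\le4\rho\sum_{i<j}\Gamma_{ii}\Gamma_{jj}\le2\rho d^2=o(Dd),$$
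and $\|(E-E_0)\Gamma\|_{\mathrm F}^2\le d=o(Dd)$. Therefore
$$\mathbb E\|(I-\Gamma)E\Gamma\|_{\mathrm F}^2\gtrsim Dd.\tag{13}$$

Extend the chosen eigenvectors to an orthonormal eigenbasis of $Y$, and let $u$ be a member with the largest eigenvalue. Put $Y_1=Yuu^{\mathrm T}$ and $Y_2=Y-Y_1$. Since $(I-\Gamma)Y=(I-\Gamma)E$, we have $\|(I-\Gamma)Y_1\|_{\mathrm F}\le\|E\|_2$. Weyl's inequality gives $\|Y_2\|_2\le\lambda+\|E\|_2$.

Also $Y_2=\hat\Gamma Y_2\hat\Gamma+(I-\hat\Gamma)Y_2(I-\hat\Gamma)$. The two projections have the same rank, so $\|(I-\Gamma)\hat\Gamma\|_{\mathrm F}=\|(I-\hat\Gamma)\Gamma\|_{\mathrm F}$. Together these facts give
$$\|(I-\Gamma)E\Gamma\|_{\mathrm F}=\|(I-\Gamma)Y\Gamma\|_{\mathrm F}\le\|E\|_2+2(\lambda+\|E\|_2)\|(I-\hat\Gamma)\Gamma\|_{\mathrm F}.$$

Square this and take expectations on the event $\|E\|_2\le C\sqrt D$. By (5), its complement contributes at most $n^{-3}$ to the left side of (13). Since $d\to\infty$, we obtain
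$$\mathbb E\|(I-\hat\Gamma)\Gamma\|_{\mathrm F}^2\gtrsim\frac{Dd}{\lambda^2+D}.$$
By (12), the risk is at least a constant times $rD/(\lambda^2+D)\asymp\min\{r,\rho\gamma\}$. ∎

## F Proofs for Section 6

Throughout, $\alpha=1/(2K)$ and $q=\rho/4$. As usual in such reductions, we describe the algorithms with real arithmetic. Polynomial precision changes the law of the output graphs by $o(1)$ in total variation.

### F.1 Hiding one unknown direction among many known ones

Fix an integer $B\ge1$. Call a distribution *regular* if it is supported on $\{0,\dots,B\}$, its mean is in $[0.9\alpha,1.1\alpha]$, and its second moment is at most $2\alpha$. Its variance is then at least $\alpha/4$, because the second moment of an integer variable is at least its mean.

Let $F$ be a random distribution that can be generated and sampled in polynomial time and is regular with probability $1-o(1/n)$. Consider two hypotheses for a graph $G$ on $2n$ vertices.

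- $H_0$: $G\sim G(2n,q)$.
- $H_1$: draw $F$, then i.i.d. $\xi_i\sim F$, and put $v_i=\xi_i-\alpha$. The edges are independent with probabilities $q+\theta v_iv_j$, which we assume lie in $[0,1]$ when $F$ is regular.

**Lemma F.1.** *Assume (2), with $C_0$ sufficiently large in terms of $B$. Suppose that $\lambda_0=\theta\alpha n$ satisfies*
$$\lambda_0\ge\frac{nr}d,\qquad\frac{\lambda_0}{\sqrt{\rho d\log n}+\log n}\to\infty.\tag{14}$$
*If a randomized polynomial-time estimator is consistent over $\Theta^+$, then a randomized polynomial-time test distinguishes $H_0$ from $H_1$ with vanishing error probabilities.*

*Proof. Step 1: a symmetric configuration in $\Theta^+$.* Let $p=d-1$. Let $\Xi$ be an $n\times p$ matrix whose columns are independent copies of $(\xi_1,\dots,\xi_n)$, each with its own $F$. Denote its rows by $\zeta_i$, and put
$$y_i=(4\alpha\sqrt p,\ \zeta_i-\alpha\mathbf 1)\in\mathbb R^d,\qquad\sigma^2=\frac\rho{36\alpha^2p}=\frac r{18\alpha p}.$$
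Condition on the $p$ distributions, which are all regular with probability $1-o(1)$. The rows are then i.i.d. with independent entries. By the Chernoff bound, each of
$$\tfrac12\alpha p\le\mathbf 1^{\mathrm T}\zeta_i\le2\alpha p,\qquad\|\zeta_i\|_2^2\le4\alpha p,\qquad\tfrac12\alpha^2p\le\zeta_i^{\mathrm T}\zeta_j\le2\alpha^2p\quad(i\ne j)\tag{15}$$
fails with probability at most $n^{-5}$. These bounds imply $\|y_i\|_2^2\le13\alpha p$ and $13.5\alpha^2p\le y_i^{\mathrm T}y_j\le18\alpha^2p$. Hence
$$\sigma^2\|y_i\|_2^2\le r,\qquad3\rho/8\le\sigma^2y_i^{\mathrm T}y_j\le\rho/2.\tag{16}$$

For $(t,u)\in\mathbb R\times\mathbb R^p$,
$$\mathbb E\{y_i^{\mathrm T}(t,u)\}^2\ge(4\alpha\sqrt p\,t+g^{\mathrm T}u)^2+\frac\alpha4\|u\|_2^2,$$
where $g=\mathbb E\zeta_i-\alpha\mathbf 1$ has norm at most $0.1\alpha\sqrt p$. Treating the cases $|t|\le\|u\|_2$ and $|t|>\|u\|_2$ separately gives $\mathbb Ey_iy_i^{\mathrm T}\succeq(\alpha/8)I$. Lemma A.2 applies with $\Sigma=\mathbb Ey_iy_i^{\mathrm T}$. With probability $1-o(1)$,
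$$\sum_iy_iy_i^{\mathrm T}\succeq\frac{\alpha n}{16}I,\qquad\text{and so}\qquad\frac{\sigma^2}n\sum_iy_iy_i^{\mathrm T}\succeq\frac r{288d}I.\tag{17}$$

Let $\mathcal G$ be the event that all entries of $\Xi$ are at most $B$, that (15) holds for all $i,j$, and that (17) holds. It has probability $1-o(1)$ and is invariant under permutations of the columns of $\Xi$.

The vectors $y_i$ have negative entries, which one rotation removes. With $e=\mathbf 1/\sqrt p$, define the orthogonal map
$$O(t,u)=\Big(\frac{t+e^{\mathrm T}u}{\sqrt2},\ \ u-(e^{\mathrm T}u)e+\frac{t-e^{\mathrm T}u}{\sqrt2}\,e\Big).$$
For $(t,u)=y_i$, (15) gives $|e^{\mathrm T}u|\le\alpha\sqrt p$. The first coordinate of $Oy_i$ is then positive, and the others are at least $-2\alpha+3\alpha/\sqrt2>0$. By (16) and (17), on $\mathcal G$ the matrix $X$ with rows $\sigma Oy_i$ belongs to $\Theta^+$.

*Step 2: simulating the graph.* Take the subgraph of $G$ on the first $n$ vertices. Under $H_1$, regard their hidden labels as the first column of $\Xi$. Generate the other $p-1$ columns. The numbers $p_{ij}^-=\sigma^2(y_i^{\mathrm T}y_j-v_iv_j)$ depend only on the generated columns. Draw independently
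$$Y_{ij}\sim\mathrm{Bernoulli}\{p_{ij}^-+(\sigma^2/\theta)(G_{ij}-q)\},$$
truncating the probability to $[0,1]$ if necessary.

By (14), $\sigma^2/\theta=nr/(18p\lambda_0)\le1/2$. On $\mathcal G$ we have $\sigma^2|v_iv_j|\le\sigma^2B^2\le\rho/8$, so $p_{ij}^-\in[\rho/4,\rho]$ and no truncation occurs. Thus $Y\sim\mathrm{RDPG}(X)$ given any $\Xi\in\mathcal G$.

Run the estimator on $Y$, and let $\hat\Gamma_1$ be the projection on the column space of its output. Let $v^{(1)},\dots,v^{(p)}$ be the columns of $\Xi-\alpha\mathbf 1\mathbf 1^{\mathrm T}$. Then
$$\sigma^2\sum_{k=1}^p\|(I-\hat\Gamma_1)v^{(k)}\|_2^2\le\|(I-\hat\Gamma_1)X\|_{\mathrm F}^2\le nL(\hat X,X).$$
The columns are exchangeable, and both $\mathcal G$ and the law of $Y$ given $\Xi\in\mathcal G$ are symmetric in them. So the $p$ terms have the same expectation on $\mathcal G$, and consistency gives
$$\mathbb E\big\{1_{\mathcal G}\|(I-\hat\Gamma_1)v^{(1)}\|_2^2\big\}=\frac{o(nr)}{\sigma^2p}=o(\alpha n).$$
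By (17), $\|v^{(1)}\|_2^2\ge\alpha n/16$ on $\mathcal G$. Hence $\|\hat\Gamma_1v^{(1)}\|_2^2\ge\alpha n/20$ with probability $1-o(1)$.

Repeat the procedure on the last $n$ vertices, with fresh randomness. This yields a projection $\hat\Gamma_2$ with the same property for their hidden vector $v'$.

*Step 3: the test.* We validate on unused edges, in the spirit of Ding et al. (2025). Let $G_{12}$ be the block of $G$ between the two halves, and put
$$\mathcal T=\|\hat\Gamma_1(G_{12}-q\mathbf 1\mathbf 1^{\mathrm T})\hat\Gamma_2\|_2 .$$
Under $H_0$, the block $G_{12}$ is independent of the projections, whose ranks are at most $d$. The matrix Bernstein inequality, with $b=1$ and $v=qd$, gives $\mathcal T=O_{\mathbb P}(\sqrt{qd\log n}+\log n)=o_{\mathbb P}(\lambda_0)$.

Under $H_1$, evaluate the matrix at the unit vectors in the directions of $\hat\Gamma_1v^{(1)}$ and $\hat\Gamma_2v'$. Condition on the labels and the projections. On the events of Step 2, the result has mean
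$$\theta\|\hat\Gamma_1v^{(1)}\|_2\|\hat\Gamma_2v'\|_2\ge\lambda_0/20$$
and variance at most one. Rejecting when $\mathcal T>\lambda_0/40$ gives the test. ∎

*Proof of Theorem 6(b).* Apply Lemma F.1 with $B=1$ and $F=\mathrm{Bernoulli}(\alpha)$. The edge probabilities are valid because $\theta\alpha\le q$ and $\theta\le1/2$. Here $\lambda_0=\sqrt D/4$, and (14) follows from the assumptions. ∎

### F.2 Proof of Theorem 6(a)

Condition (2) holds for every fixed $C_0$, because $2a<b<1$. The risk bound of Theorem 3 is $n^{b-1/2-a+o(1)}\to0$, which proves the first assertion.

For the second, we map planted clique to the testing problem of Lemma F.1. The steps adapt known devices: planting the diagonal (Brennan et al., 2019), Gaussian rejection kernels (Ma and Wu, 2015), rotation by a centered random matrix (Brennan and Bresler, 2020; Bresler and Jiang, 2023), and vertex cloning (Hajek et al., 2015). All statements about laws hold up to $o(1)$ in total variation.

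Let $N=4\lceil n\sqrt\rho\rceil$ and $\kappa=\lfloor N^{1/2-\varepsilon}\rfloor$, for a small $\varepsilon>0$. Start from an instance with $N/4$ vertices and clique size $\kappa$. As $n$ varies, $N/4$ takes every large integer value.

*Step 1: the diagonal.* Draw $N$ fair bits as the diagonal of a symmetric $N\times N$ matrix. Place the instance on $N/4$ indices chosen uniformly among those whose bit is one; there are enough with probability $1-o(1)$. Fill the remaining entries with fair bits. Under the null hypothesis, all entries are fair bits.

Under the alternative, compare the result with the following target law: $S$ is a uniform $\kappa$-subset, all entries in $S\times S$ equal one, and the others are fair. The two laws agree conditionally on the number of ones on the diagonal. That number is $\mathrm{Bin}(N,1/2)$ under one law and $\kappa+\mathrm{Bin}(N-\kappa,1/2)$ under the other. Their distance is $O(\kappa/\sqrt N)=o(1)$.

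*Step 2: Gaussian entries.* Let $\mu=1/\log n$, and let $\phi$ be the standard normal density. Replace each one by a draw from $\mathrm N(\mu,1)$. Replace each zero by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$.

The negative part of this function lies in $x>(\log2)/\mu$ and has mass $n^{-\omega(1)}$. So a fair bit becomes $\mathrm N(0,1)$ up to that error. Add independent $\mathrm N(0,1)$ variables to the diagonal. We obtain $Z$ under the null and $\mu\mathbf 1_S\mathbf 1_S^{\mathrm T}+Z$ under the alternative. Here $Z$ is from the Gaussian orthogonal ensemble, with variance one off the diagonal and two on it.

*Step 3: rotation.* Let $A$ be an $N\times N$ matrix of independent centered $\mathrm{Bernoulli}(\alpha/\kappa)$ variables. Since $N\alpha/\kappa\to\infty$, the matrix Bernstein inequality gives $\|A\|_2\le\nu:=\sqrt{N\alpha/\kappa}\,\log n$ with probability $1-o(1)$. On that event the matrix
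$$U=[A/\nu,\ (I-AA^{\mathrm T}/\nu^2)^{1/2}]$$
has orthonormal rows.

Extend the matrix of Step 2 to size $2N\times2N$ with fresh entries from the ensemble. Multiply it by $U$ on the left and by $U^{\mathrm T}$ on the right. The result is $Z'$ under the null and $(\mu/\nu^2)ww^{\mathrm T}+Z'$ under the alternative. Here $w=A\mathbf 1_S$, and $Z'$ is from the ensemble and independent of $w$.

The numbers $w_k+\alpha$ are i.i.d. $\mathrm{Bin}(\kappa,\alpha/\kappa)$. Let $F$ be their empirical distribution, and put $B=\lceil3/a\rceil$. Each of these numbers has mean $\alpha$ and second moment at most $\alpha+\alpha^2$, and it exceeds $B$ with probability at most $\alpha^B\le n^{-3}$. Since $N\alpha\ge\sqrt n$, the Chernoff bound applied to the variables truncated at $B$ shows that $F$ is regular with probability $1-o(1/n)$.

*Step 4: a sparse graph.* Let $J=\lceil\log^2n\rceil$. A variable $\mathrm N(t,s^2)$ with known $s^2$ can be turned into $J$ independent variables $\mathrm N(t/\sqrt J,s^2)$. To do so, append $J-1$ fresh $\mathrm N(0,s^2)$ variables and apply an orthogonal matrix with first column $\mathbf 1/\sqrt J$. Make $J$ such copies of each entry from Step 3.

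Give each of $2n$ vertices an independent uniform parent in $\{1,\dots,N\}$. Mark each pair of vertices independently with probability $2q$. For a marked pair, take an unused copy $g$ of the entry indexed by the two parents. Join the pair with probability $(1+[g/\log n])/2$, where $[\cdot]$ denotes truncation to $[-1,1]$. Leave unmarked pairs unjoined.

With probability $1-o(1)$, every parent has at most $4n/N\le\rho^{-1/2}$ children. Each entry then serves at most $1/\rho$ pairs, of which at most $1/2$ are marked on average. So with probability $1-o(1)$ no entry needs more than $J$ copies, and we may analyze the procedure as if the supply were unlimited.

When $F$ is regular, all Gaussian means are at most one in absolute value, and truncation changes their expectations by $n^{-\omega(1)}$. The output is therefore $G(2n,q)$ under the null. Under the alternative it follows $H_1$, where $v_i$ is the coordinate of $w$ at the parent of $i$, and
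$$\theta=\frac{q\mu}{\nu^2\sqrt J\log n}.$$

It remains to check (14). We have
$$\lambda_0=\theta\alpha n=n^{1/2-3a/4-\varepsilon(1-a/2)+o(1)},\qquad\frac{nr}d\asymp n^{1-b},\qquad\sqrt{\rho d}\asymp n^{(b-a)/2}.$$
The assumptions give $1-b<1/2-3a/4$ and $(b-a)/2<1/4\le1/2-3a/4$. Thus (14) holds for small $\varepsilon$. By Lemma F.1, a consistent polynomial-time estimator would contradict the planted clique conjecture. ∎
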